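\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}
\title{Recovering the Optimal Transport Plan from Entropy Transport via a Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Entropy Transport via a Cauchy--Schwarz Inequality}
\institute{}
\maketitle

\begin{abstract}
Optimal transport (OT) is often approximated by replacing its marginal constraints with Kullback--Leibler penalties. Liu, Sun and Zha showed that, for the quadratic cost, the penalized plans converge to the optimal plan when both marginals satisfy a logarithmic Sobolev inequality. In this paper, we give a short direct proof. It rests on one observation: a penalized minimizer satisfies the Cauchy--Schwarz inequality of an exact coupling, up to a factor that tends to one. This controls both its marginals and its second moments. The proof uses no Talagrand inequality, no $\Gamma$-convergence and no general theory of entropy transport. It gives convergence in the 2-Wasserstein distance, and finite second moments replace the logarithmic Sobolev assumption.
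\end{abstract}

\section{Introduction}

The optimal transport problem of Monge and Kantorovich asks for the cheapest way to couple two probability measures $\mu,\nu$ on $\R^d$. For the quadratic cost it reads
\begin{equation}\label{OT}
 w=\inf_{\gamma\in\Pi(\mu,\nu)}\cC(\gamma),\qquad
 \cC(\gamma)=\int|x-y|^2\,d\gamma(x,y).
\end{equation}
Here $\Pi(\mu,\nu)$ is the set of probability measures on $\R^d\times\R^d$ whose marginals $\gamma_1,\gamma_2$ equal $\mu,\nu$. These constraints are hard to maintain in a computation. The particle method of Liu, Sun and Zha \cite{LSZ} therefore aims at the \textbf{constrained Entropy Transport problem}
\begin{equation}\label{cET}
 m_\Lambda=\inf_{\gamma\in\cP(\R^d\times\R^d)}\cE_\Lambda(\gamma),\qquad
 \cE_\Lambda(\gamma)=\cC(\gamma)+\Lambda\KL(\gamma_1\|\mu)+\Lambda\KL(\gamma_2\|\nu),
\end{equation}
where $\Lambda>0$ and $\gamma$ ranges over all probability measures. Their main theorem \cite[Theorem 8]{LSZ} justifies this choice. It states that if $\mu$ and $\nu$ have densities and finite second moments, and both satisfy a logarithmic Sobolev inequality, then \eqref{cET} has a unique minimizer, which converges to the solution of \eqref{OT} as $\Lambda\to\infty$.

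Transport with penalized marginals was developed in \cite{LMS,CPSV}. In particular, \cite{LMS} contains general results on existence, uniqueness and optimality conditions, and recovers the Wasserstein distance as a limit of entropy transport costs. The proof in \cite{LSZ} imports existence and uniqueness from that theory. It then derives $\Gamma$-convergence and equi-coercivity from Talagrand's inequality, which follows from the logarithmic Sobolev inequality by the theorem of Otto and Villani \cite{OV}. The closest later argument we know is in \cite{BHNZ}. There only one marginal is penalized, and weak convergence of the minimizers is deduced from the stability theorem for optimal plans. A related min-max particle method is studied in \cite{CHBM}, and closed forms for Gaussian marginals are given in \cite{YZ}.

Our main contribution is a proof built on a single estimate. Every minimizer $\gamma$ of \eqref{cET} satisfies
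\begin{equation}\label{CS}
 \int f(x)g(y)\,d\gamma(x,y)\le e^{w/(2\Lambda)}\,\|f\|_{L^2(\mu)}\|g\|_{L^2(\nu)}
 \qquad\text{for all Borel }f,g\ge0 .
\end{equation}
Taking $g=1$ or $f=1$ shows that the marginals converge. Applying it to the tails of $|x|\,|y|$ controls the second moments. No concentration property of $\mu$ or $\nu$ is needed, so the shorter proof also gives a stronger theorem.

Several ingredients are known, although we prove them here. The first-order condition behind \eqref{CS} is the normalized form of an optimality condition of \cite{LMS}; see also \cite[Theorem 5]{LSZ}. Dividing a plan by its marginal densities is familiar from the homogeneous formulation in \cite{LMS} and the semi-couplings of \cite{CPSV}. Our existence proof adapts Csisz\'ar's argument for entropy projections \cite{Cs}, and we identify the weak limit by the usual argument of the penalty method. What we have not seen elsewhere is the use of \eqref{CS} in place of a transport-entropy inequality.

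Section \ref{sec:results} fixes the setting and states the results. Section \ref{sec:compare} compares the argument with earlier ones. Complete proofs are in Appendix \ref{app}.

\section{Constrained Entropy Transport as an approximation of Optimal Transport}\label{sec:results}

\subsection{Setting and standard facts}

We write $\cP$ for the Borel probability measures on a Euclidean space, $\cP_2$ for those with finite second moment, and $W_2$ for the 2-Wasserstein distance. Weak convergence is tested against bounded continuous functions. We set
\[
 \KL(\sigma\mu\|\mu)=\int F(\sigma)\,d\mu,\qquad F(s)=s\log s-s+1\ge0,
\]
and $\KL(\alpha\|\mu)=+\infty$ if $\alpha\not\ll\mu$. For a probability measure $\alpha=\sigma\mu$ this equals $\int\log\sigma\,d\alpha$. Throughout, we assume only that
\begin{equation}\label{assume}
 \mu,\nu\in\cP_2(\R^d),\qquad \mu\ll\mathscr L^d,
\end{equation}
where $\mathscr L^d$ is Lebesgue measure. Apart from basic measure theory, we use three textbook facts.
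\begin{description}
\item[(P)] \emph{Prokhorov's theorem for plans} \cite[Chapter 4]{Vi}. If the marginals of $\eta_n\in\cP(\R^d\times\R^d)$ converge weakly to $\alpha,\beta\in\cP(\R^d)$, then a subsequence of $(\eta_n)$ converges weakly to an element of $\Pi(\alpha,\beta)$.
\item[(B)] \emph{Brenier's uniqueness theorem} \cite{Br}, \cite[Theorem 6.2.4]{AGS}. If $\alpha,\beta\in\cP_2(\R^d)$ and $\alpha\ll\mathscr L^d$, then $\cC$ has exactly one minimizer on $\Pi(\alpha,\beta)$.
\item[(W)] \emph{Convergence in $W_2$} \cite[Definition 6.8 and Theorem 6.9]{Vi}. For $\eta_n,\eta\in\cP_2$, we have $W_2(\eta_n,\eta)\to0$ if and only if $\eta_n\to\eta$ weakly and $\limsup_n\int|z|^2d\eta_n\le\int|z|^2d\eta$.
\end{description}
The functional $\cC$ is weakly lower semicontinuous, being the supremum over $k$ of the continuous functionals $\int\min(|x-y|^2,k)\,d\gamma$. By (B), problem \eqref{OT} has a unique solution $\gamma_{OT}$. Using it as a competitor in \eqref{cET} gives
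\begin{equation}\label{mw}
 0\le m_\Lambda\le w<\infty .
\end{equation}

\subsection{The penalized plan and its properties}

We begin with the key estimate, which is proved in Appendix \ref{a1}.

\begin{theorem}[Cauchy--Schwarz inequality]\label{thmCS}
Every minimizer $\gamma$ of \eqref{cET} satisfies \eqref{CS}. Consequently $\gamma\in\cP_2(\R^d\times\R^d)$, and the densities $\sigma_1=d\gamma_1/d\mu$ and $\sigma_2=d\gamma_2/d\nu$ satisfy
\begin{equation}\label{chi}
 \|\sigma_1-1\|^2_{L^2(\mu)}\le e^{w/\Lambda}-1,\qquad
 \|\sigma_2-1\|^2_{L^2(\nu)}\le e^{w/\Lambda}-1 .
\end{equation}
\end{theorem}

The next theorem is our main result. It contains Theorem 8 of \cite{LSZ}, including its existence and uniqueness assertions. Its two parts are proved in Appendices \ref{a2} and \ref{a3}.

\begin{theorem}[Convergence of the penalized plans]\label{main}
Assume \eqref{assume}.
\begin{enumerate}
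\item[(a)] For every $\Lambda>0$, problem \eqref{cET} has a unique minimizer $\gamma_\Lambda$.
\item[(b)] As $\Lambda\to\infty$, we have $W_2(\gamma_\Lambda,\gamma_{OT})\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Two conventions in \cite{LSZ} need comment. First, the theorem there is stated for the weak topology, while its proof works with $W_2$. Convergence in $W_2$ is stronger, so Theorem \ref{main} covers both readings. Second, the definition of $\cP_2$ there includes absolute continuity. This requirement has to be dropped for plans, since $\gamma_{OT}$ is concentrated on a graph.
\end{remark}

Theorem \ref{main} does not rely on $\Gamma$-convergence. For completeness, Appendix \ref{a4} also recovers \cite[Theorem 7]{LSZ}, again without a logarithmic Sobolev inequality. Let $\cE_\infty$ equal $\cC$ on $\Pi(\mu,\nu)$ and $+\infty$ elsewhere.

\begin{theorem}[$\Gamma$-convergence]\label{thmGamma}
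If $\Lambda_n\to\infty$, then $\cE_{\Lambda_n}$ $\Gamma$-converges to $\cE_\infty$ on $\cP_2(\R^d\times\R^d)$, both for the weak topology and for $W_2$.
\end{theorem}

\section{Comparison with the Energy-Based Approach}\label{sec:compare}

For a given family of minimizers, weak convergence is the easy part: the energy bound \eqref{mw} and Pinsker's inequality make the marginals converge, and a compactness argument finishes the proof. One can shorten \cite{LSZ} in this way, in the spirit of \cite{BHNZ}. The resulting proof of Theorem \ref{main} would still call on \cite{LMS} and a normalization of mass for part (a). For the second moments in part (b), it would still need a concentration theorem such as \cite{OV}, together with the logarithmic Sobolev assumption.

Our proof needs neither input. Inequality \eqref{CS} takes one first variation to prove, and it handles the marginals and the second moments together. It also shows that minimizers lie in $\cP_2$, which reduces their uniqueness to (B).

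The gain comes from using exact minimality. The following example shows that under \eqref{assume}, an energy bound alone cannot give convergence in $W_2$.

\begin{example}
Let $d=1$, and let $\mu=\nu$ have density $3x^{-4}$ on $[1,\infty)$, so that $m_\Lambda=w=0$. Let $\mu_n$ be $\mu$ conditioned on $[n,\infty)$. Its second moment is $3n^2$, and $\KL(\mu_n\|\mu)=3\log n$. Put $\alpha_n=(1-n^{-2})\mu+n^{-2}\mu_n$, and let $\eta_n$ be the image of $\alpha_n$ under $x\mapsto(x,x)$. With $\Lambda=n$, convexity of $F$ gives
\[
 \cE_n(\eta_n)\le\frac{6\log n}{n}\to0 .
\]
However, $\int x^2d\alpha_n\to6$ while $\int x^2d\mu=3$. So these almost minimizers do not converge to $\gamma_{OT}$ in $W_2$.
\end{example}

\section{Conclusion}

Minimizers of the constrained Entropy Transport problem satisfy nearly the same Cauchy--Schwarz inequality as exact couplings. This gives a short proof that they converge in $W_2$ to the optimal plan, under the hypotheses of (B) alone. The bound \eqref{chi} on the marginals is explicit. The convergence of the plans uses compactness, and we claim no rate for it.

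\appendix
\section{Appendix A}\label{app}

This appendix proves the three theorems of Section \ref{sec:results}.

\subsection{Cauchy--Schwarz inequality}\label{a1}

\begin{proof}[of Theorem \ref{thmCS}]
Since $\cE_\Lambda(\gamma)<\infty$, the densities $\sigma_i$ exist. Each $\sigma_i$ is positive $\gamma_i$-almost everywhere, and $\log\sigma_i\in L^1(\gamma_i)$ because the divergences are finite and $s\log s\ge-1/e$. Hence
\[
 \Phi(x,y)=|x-y|^2+\Lambda\log\sigma_1(x)+\Lambda\log\sigma_2(y)
\]
is $\gamma$-integrable, with $\int\Phi\,d\gamma=m_\Lambda$.

We claim that $\Phi$ is constant $\gamma$-almost everywhere. Let $h$ be Borel with $|h|\le1$ and $\int h\,d\gamma=0$. The marginals of $h\gamma$ have the form $h_i\gamma_i$, with $|h_i|\le1$ and $\int h_i\,d\gamma_i=0$. For $|t|<1$, the probability measure $(1+th)\gamma$ has marginal densities $(1+th_i)\sigma_i$ with respect to $\mu$ and $\nu$. By minimality and $\log(1+u)\le u$,
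\begin{align*}
 m_\Lambda\le\cE_\Lambda\big((1+th)\gamma\big)
 &=\int(1+th)\Phi\,d\gamma+\Lambda\sum_{i=1}^2\int(1+th_i)\log(1+th_i)\,d\gamma_i\\
 &\le m_\Lambda+t\int h\Phi\,d\gamma+2\Lambda t^2 .
\end{align*}
Letting $t\to0$ from both sides gives $\int h\Phi\,d\gamma=0$. The choice $h=\mathbf 1_A-\gamma(A)$ yields $\int_A(\Phi-m_\Lambda)\,d\gamma=0$ for every Borel set $A$, which proves the claim.

Thus $\Phi=m_\Lambda\le w$, and so $\sigma_1(x)\sigma_2(y)\le e^{w/\Lambda}$, $\gamma$-almost everywhere. Put $\kappa=e^{w/(2\Lambda)}$. The Cauchy--Schwarz inequality in $L^2(\gamma)$ gives
\[
 \int f(x)g(y)\,d\gamma
 \le\kappa\int\frac{f(x)}{\sqrt{\sigma_1(x)}}\,\frac{g(y)}{\sqrt{\sigma_2(y)}}\,d\gamma
 \le\kappa\Big(\int_{\{\sigma_1>0\}}f^2d\mu\Big)^{1/2}\Big(\int_{\{\sigma_2>0\}}g^2d\nu\Big)^{1/2}.
\]
This proves \eqref{CS}.

With $f=|x|$ and $g=|y|$ we get $\int|x||y|\,d\gamma<\infty$. Since $\cC(\gamma)\le w$, the identity
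\begin{equation}\label{pol}
 |x|^2+|y|^2=|x-y|^2+2\,x\cdot y
\end{equation}
shows that $\gamma\in\cP_2$. With $f=\min(\sigma_1,k)$ and $g=1$ we get
\[
 \|f\|_{L^2(\mu)}^2\le\int f\sigma_1\,d\mu\le\kappa\|f\|_{L^2(\mu)} .
\]
Letting $k\to\infty$ gives $\|\sigma_1\|_{L^2(\mu)}\le\kappa$. As $\int\sigma_1\,d\mu=1$, this is the first bound in \eqref{chi}. The second is symmetric. \qed
\end{proof}

\subsection{Existence and uniqueness}\label{a2}

We use a quantitative form of strict convexity. For probability densities $a,b$ with respect to a probability measure $\rho$,
\begin{equation}\label{mid}
 \int\Big[F(a)+F(b)-2F\Big(\frac{a+b}{2}\Big)\Big]d\rho
 \ \ge\ \int_{\{a+b>0\}}\frac{(a-b)^2}{4(a+b)}\,d\rho
 \ \ge\ \frac18\,\|a-b\|^2_{L^1(\rho)} .
\end{equation}
The first inequality holds pointwise, because $F''(s)=1/s\ge1/(a+b)$ between $a$ and $b$. The second is the Cauchy--Schwarz inequality with $\int(a+b)\,d\rho=2$.

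\begin{proof}[of Theorem \ref{main}(a)]
Let $\eta,\eta'$ have finite energy, with marginal densities $\sigma_i,\sigma_i'$. Their midpoint has energy at least $m_\Lambda$ and $\cC$ is linear, so \eqref{mid} gives
\begin{equation}\label{cauchy}
 \frac\Lambda8\Big(\|\sigma_1-\sigma_1'\|_{L^1(\mu)}^2+\|\sigma_2-\sigma_2'\|_{L^1(\nu)}^2\Big)
 \le\cE_\Lambda(\eta)+\cE_\Lambda(\eta')-2m_\Lambda .
\end{equation}
Hence the marginal densities of a minimizing sequence converge in $L^1$. Along a subsequence they converge almost everywhere, and by (P) the plans converge weakly to a plan $\gamma$ with the limiting marginals. Fatou's lemma for the two divergences and lower semicontinuity of $\cC$ give $\cE_\Lambda(\gamma)\le m_\Lambda$. So $\gamma$ is a minimizer.

By \eqref{cauchy}, all minimizers have the same marginals $\gamma_1,\gamma_2$. The divergences are constant on $\Pi(\gamma_1,\gamma_2)$, so every minimizer also minimizes $\cC$ on this set. Now $\gamma_1\ll\mu\ll\mathscr L^d$, and $\gamma_1,\gamma_2\in\cP_2$ by Theorem \ref{thmCS}. Uniqueness follows from (B). \qed
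\end{proof}

\subsection{Convergence to the optimal plan}\label{a3}

\begin{proof}[of Theorem \ref{main}(b)]
Let $\Lambda_n\to\infty$, and write $\gamma^n=\gamma_{\Lambda_n}$. By \eqref{chi}, the marginals of $\gamma^n$ converge to $\mu$ and $\nu$ in total variation. By (P), every subsequence of $(\gamma^n)$ has a weak limit point in $\Pi(\mu,\nu)$. Since $\cC(\gamma^n)\le w$, such a limit point has cost at most $w$, and so equals $\gamma_{OT}$. Therefore $\gamma^n\to\gamma_{OT}$ weakly.

Put $K=\sup_n e^{w/(2\Lambda_n)}<\infty$. By \eqref{CS},
\[
 \sup_n\int_{\{|x|>R\}}|x||y|\,d\gamma^n
 \le K\Big(\int_{\{|x|>R\}}|x|^2d\mu\Big)^{1/2}\Big(\int|y|^2d\nu\Big)^{1/2}
 \longrightarrow0\qquad(R\to\infty),
\]
and likewise on $\{|y|>R\}$. So multiplying $x\cdot y$ by a continuous, compactly supported cutoff changes its integrals against all the $\gamma^n$ and against $\gamma_{OT}$ as little as we wish. Weak convergence then gives $\int x\cdot y\,d\gamma^n\to\int x\cdot y\,d\gamma_{OT}$. By \eqref{pol},
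\[
 \limsup_{n\to\infty}\int(|x|^2+|y|^2)\,d\gamma^n
 \le w+2\int x\cdot y\,d\gamma_{OT}
 =\int(|x|^2+|y|^2)\,d\gamma_{OT}.
\]
Now (W) gives $W_2(\gamma^n,\gamma_{OT})\to0$. \qed
\end{proof}

\subsection{$\Gamma$-convergence of the functionals}\label{a4}

\begin{proof}[of Theorem \ref{thmGamma}]
Both topologies are metrizable, so we may work with sequences. Since $\cE_{\Lambda_n}\le\cE_\infty$, constant sequences give the upper bound.

For the lower bound it suffices to consider $\eta_n\to\eta$ weakly, with $L=\liminf_n\cE_{\Lambda_n}(\eta_n)<\infty$. Pass to a subsequence along which the energies tend to $L$. Then both divergences tend to $0$. Inequality \eqref{mid} with $b=1$ gives $\|a-1\|_{L^1(\rho)}^2\le8\KL(a\rho\|\rho)$, so the marginals of $\eta_n$ converge to $\mu$ and $\nu$. Thus $\eta\in\Pi(\mu,\nu)$, and
\[
 \cE_\infty(\eta)=\cC(\eta)\le\liminf_{n\to\infty}\cC(\eta_n)\le L .
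\]
This is the lower bound. \qed
\end{proof}

\end{document}
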